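\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\tn}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1\right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cV}{\mathcal V}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\fh}{\mathfrak h}
\newcommand{\sz}{\mathsf z}
\newcommand{\HG}{\bm H^{1/2}(\Gamma)}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\re}{Re}

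\begin{document}

\title{Exact and higher convergence orders for Dirichlet boundary control of Stokes flows in the energy space on polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider unconstrained Dirichlet boundary control of the Stokes equations in a Lipschitz polygon, regularized by the energy seminorm. The problem is discretized with the Mini element ($k=1$) or the Taylor--Hood element of degree $k\ge2$ on shape-regular, inf-sup stable meshes. The known estimate for the control in $\bm H^{1/2}(\Gamma)$ has order less than one. For targets in $\bm H^k(\Omega)$ we prove the bound $h^{\min\{k+1/2,\zeta\}}$, with an additional factor $|\ln h|^{1/2}$ if $\zeta=k+1/2$. Here $\zeta$ is the first positive root of $3\sin(\lambda\omega)=\lambda|\sin\omega|$ and $\omega$ is the largest interior angle; it is not the singular exponent of the Dirichlet problem. On quasi-uniform meshes the bound is attained for all targets outside a closed proper subspace. For targets in $\bm H^k(\Omega)$ we also prove the order $2k$ in the same norm on meshes with $O(h^{-2})$ triangles that are suitably graded towards the sides and the corners. Convexity is not required.
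\end{abstract}

\section{Introduction}

In a Dirichlet boundary control problem the quantity of interest lives on the boundary, while the discretization lives in the domain. If the control is penalized in the energy space $H^{1/2}(\Gamma)$, its error can be bounded by energy errors in $\Omega$ through the trace theorem. This bound is usually pessimistic, because only a small part of the energy error is felt on the boundary.

For the Poisson equation, the energy space method was analyzed by Of, Phan and Steinbach \cite{OPS}, who obtained first order convergence for linear elements on convex domains. Related formulations are studied in \cite{CGN,LLSY}, and nonconvex polygons are treated by energy correction in \cite{JSW} and by mesh grading in \cite{AMR}. Winkler \cite{Win} proved the sharp order $\min\{3/2,\pi/\omega-\varepsilon\}$ for linear elements on quasi-uniform meshes, where $\omega$ is the largest angle of the polygon. Similar gains of half an order are known for boundary fluxes \cite{MW,HMW}. Pfefferer and Winkler \cite{PW} showed that boundary concentrated meshes double the $L^2(\Gamma)$ order of the flux for linear elements, and applied this to $L^2(\Gamma)$-regularized control.

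For the Stokes system, the energy space method on polygons was analyzed by Gong, Mateos, Singler and Zhang \cite{GMSZ}. Their main theorem gives
\begin{equation}\label{old}
\|\bar{\bm u}-\bar{\bm u}_h\|_{\HG}=O(h^t)\qquad\text{for all }t<\min\{1,\xi\},
\end{equation}
where $\xi$ is the singular exponent of the Stokes problem with Dirichlet conditions. All their experiments show higher orders, and they single out the order $3/2$ that is usually seen with the Mini element. We know of no better estimate than \eqref{old} for this problem. Here we determine the exact order of their method on quasi-uniform meshes, and we show that the order can be raised by mesh grading without increasing the order of the number of unknowns.

Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz polygon with boundary $\Gamma$, corners $x^j$ and interior angles $\omega_j\ne\pi$, and let $\omega=\max_j\omega_j$. We write $d(x)$ for the distance to $\Gamma$ and $r(x)$ for the distance to the nearest corner. Bold letters stand for vector fields and their spaces, $(\cdot,\cdot)$ is the inner product of $L^2(\Omega)$, and $\langle\cdot,\cdot\rangle_\Gamma$ is the duality between $\bm H^{-1/2}(\Gamma)$ and $\HG$. The control space is
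\[
\bm V^{1/2}(\Gamma)=\Big\{\bm u\in\HG:\ \int_\Gamma\bm u\cdot\bm n=0\Big\}.
\]
For a target $\bm y_d\in\bm L^2(\Omega)$ and a fixed $\alpha>0$, the control problem is
\begin{equation}\label{P}
\min_{\bm u\in\bm V^{1/2}(\Gamma)}\ \frac12\|\bm y_{\bm u}-\bm y_d\|^2_{\bm L^2(\Omega)}+\frac\alpha2\|\nabla\bm y_{\bm u}\|^2_{\bm L^2(\Omega)},
\end{equation}
where $\bm y_{\bm u}\in\bm H^1(\Omega)$ is the velocity in the variational solution of
\[
-\Delta\bm y+\nabla p=\bm0,\quad\nabla\cdot\bm y=0\quad\text{in }\Omega,\qquad\bm y=\bm u\quad\text{on }\Gamma.
\]
Let $\bar{\bm u}$ be the solution, and let $\bar{\bm u}_h$ be its approximation with the Mini element ($k=1$) or the Taylor--Hood element $\mathcal P_k$--$\mathcal P_{k-1}$ ($k\ge2$) on shape-regular, inf-sup stable meshes. Let $\zeta$ be the first positive root of
\begin{equation}\label{zeta}
3\sin(\lambda\omega)=\lambda|\sin\omega|.
\end{equation}
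Theorems \ref{main1} and \ref{main2} give the following results for the error in $\HG$.
\begin{itemize}
\item For $\bm y_d\in\bm L^2(\Omega)$ the error is $O(h^{\min\{1,\zeta\}})$. On every nonconvex polygon $\zeta>\xi$.
\item For $\bm y_d\in\bm H^k(\Omega)$ the error is $O(h^{\min\{k+1/2,\zeta\}})$, with an extra factor $|\ln h|^{1/2}$ if $\zeta=k+1/2$. On quasi-uniform meshes a matching lower bound, including the logarithm, holds for all such targets outside a closed proper subspace.
\item For $\bm y_d\in\bm H^k(\Omega)$ the error is $O(h^{2k})$ on suitably graded meshes with $O(h^{-2})$ triangles, on every polygon.
\end{itemize}

The control is the trace of a solution of a Neumann problem, and $\zeta$ is the exponent of that problem. We compute it in Section \ref{S2} and derive the corner expansion of the optimal solution in Section \ref{S3}. Section \ref{S4} contains the error analysis. Its basis is a weighted best approximation property of the discrete control, which needs no grading or quasi-uniformity condition and from which all the upper bounds follow. Section \ref{S5} evaluates the orders for the domains used in the experiments of \cite{GMSZ}.

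\begin{remark}
As in the analysis of \cite{GMSZ}, there are no control constraints and the body force is zero. A nonzero force can be moved into the target, and our hypotheses then concern the shifted target. Constants may depend on $\Omega$, $\alpha$, $k$, the exponents in the statements and the constants describing the mesh family, but not on $h$.
\end{remark}

\section{Regularity results}\label{S2}

Capital letters denote velocity--pressure pairs $V=(\bm v,\chi)$. We set
\begin{gather*}
X=\bm H^1(\Omega)\times L^2(\Omega),\qquad X^0=\bm H^1_0(\Omega)\times L^2(\Omega),\qquad\mathbb P_k=\mathcal P_k^2\times\mathcal P_{k-1},\\
\cG V=(\nabla\bm v,\chi),\qquad|V|_G=\|\cG V\|_{L^2(G)},\qquad\|V\|_G^2=|V|_G^2+\|\bm v\|_{\bm L^2(G)}^2,\\
B(V,V')=(\nabla\bm v,\nabla\bm v')-(\chi,\nabla\cdot\bm v')-(\chi',\nabla\cdot\bm v).
\end{gather*}
A pair $V\in X$ solves the \emph{Neumann problem} with force $\bm f$ if $B(V,V')=(\bm f,\bm v')$ for all $V'\in X$. Its boundary condition is that the \emph{traction} $\partial_{\bm n}\bm v-\chi\bm n$ vanishes. The \emph{Dirichlet problem} is obtained by replacing $X$ with $X^0$, and its pressure is normalized to have mean zero. Both problems are elliptic in the sense of Agmon, Douglis and Nirenberg. Indeed, a decaying solution of the homogeneous half-plane problem that is periodic along the boundary has zero Dirichlet integral, and so it vanishes. In particular, the usual shift theorem holds away from the corners.

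The singular exponents at $x^j$ will turn out to be the roots of
\begin{equation}\label{char}
\kappa^2\sin^2(\lambda\omega_j)-\lambda^2\sin^2\omega_j=0,
\end{equation}
with $\kappa=-1$ for the Dirichlet problem and $\kappa=3$ for the Neumann problem. We first locate these roots.

\begin{lemma}\label{roots}
Let $0<c<1$. The equation $\sin^2t=c^2t^2$ has exactly one nonzero root with $0\le\re t\le\pi$. This root is simple, and it is the solution $t\in(0,\pi)$ of $\sin t/t=c$.
\end{lemma}
\begin{proof}
On $(0,\pi]$ the function $\sin t/t$ decreases from $1$ to $0$ with negative derivative, which settles the real roots. If $t=a+ib$ is a root with $b\neq0$, then $\sin a\cosh b=\pm ca$ and $\cos a\sinh b=\pm cb$, with the same sign. The second equation excludes $a=0$ and $\cos a=0$. Hence $\tan a/a=\tanh b/b\in(0,1)$, which is impossible for $0<a\le\pi$.
\end{proof}

Let $\zeta_j\in(0,\pi/\omega_j)$ be the root of \eqref{char} with $\kappa=3$ given by the lemma. Let $\xi_j$ be the smallest positive real part of a root $\lambda\ne1$ of \eqref{char} with $\kappa=-1$, and let $\xi=\min_j\xi_j$.

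\begin{lemma}\label{order}
The number $\zeta_j$ is a strictly decreasing function of $\omega_j$, so $\zeta=\min_j\zeta_j$. Moreover, $\zeta<5/2$ and
\[
1<\zeta<\frac\pi\omega<\xi\quad\text{if }\omega<\pi,\qquad\qquad\frac12<\xi<\zeta<\frac\pi\omega<1\quad\text{if }\omega>\pi.
\]
\end{lemma}
\begin{proof}
Put $c=|\sin\omega_j|/\omega_j$. Then $t=\zeta_j\omega_j$ solves $\sin t/t=c/3$, so it is larger than the solution $t'$ of $\sin t'/t'=c$. If $\omega_j<\pi$, then $t'=\omega_j$, and Lemma \ref{roots} gives $1<\zeta_j<\pi/\omega_j<\xi_j$. If $\omega_j>\pi$, then $t'=\xi_j\omega_j$, and $t'>\omega_j/2$ because $2\sin(\omega_j/2)>|\sin\omega_j|$. Thus $1/2<\xi_j<\zeta_j<1$.

Since $\sin t/t<1/3$, we have $t>2\pi/3$ and $3\cos t<-1$. Hence both partial derivatives of $3\sin(\lambda\omega_j)-\lambda|\sin\omega_j|$ are negative at the root. So $\zeta_j$ decreases on $(0,\pi)$ and on $(\pi,2\pi)$, and by the bounds above also across $\pi$. Finally, $\omega\ge\pi/3$ and $3\sin(5\pi/6)<\frac52\sin(\pi/3)$, whence $\zeta<5/2$.
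\end{proof}

Consider the infinite sector $|\theta|<\omega_j/2$ with vertex $x^j=0$. For $\tau>0$ put $V_\tau(x)=(\bm v(\tau x),\tau\chi(\tau x))$. A pair is \emph{homogeneous of degree} $\lambda$ if $V_\tau=\tau^\lambda V$ for all $\tau$. A \emph{mode of degree $\lambda$} is a solution of the Stokes system in the sector, with zero force and zero boundary data, that is a polynomial in $\ln r$ whose coefficients are homogeneous of degree $\lambda$.

We use the classical complex representation of Goursat. Let $\sz=x_1+ix_2$ and $v_\pm=v_1\pm iv_2$. For $a\in\mathbb C^4$ and $\lambda\ne0$, define the pair $U(\lambda,a)$ by
\begin{equation}\label{goursat}
\begin{gathered}
v_+=a_1\sz^\lambda-\lambda a_2\sz\bar\sz^{\lambda-1}-a_4\bar\sz^\lambda,\qquad
v_-=a_2\bar\sz^\lambda-\lambda a_1\bar\sz\sz^{\lambda-1}-a_3\sz^\lambda,\\
\chi=-2\lambda(a_1\sz^{\lambda-1}+a_2\bar\sz^{\lambda-1}).
\end{gathered}
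\end{equation}
Let $\mathcal M(\lambda)a\in\mathbb C^4$ collect its boundary data (the velocity or the traction) at the two boundary points with $r=1$.

\begin{lemma}\label{modes}
Modes of degree $\lambda\ne0$ exist exactly when $\lambda$ solves \eqref{char}. If the root is simple, then $\ker\mathcal M(\lambda)$ is spanned by one vector $a$, we have $\mathcal M'(\lambda)a\notin\operatorname{ran}\mathcal M(\lambda)$, and the modes are the multiples of $U(\lambda,a)$. In the Neumann case the velocity of this mode is nonzero on both sides of the sector.
\end{lemma}
\begin{proof}
With the Wirtinger derivatives $\partial,\bar\partial$, the Stokes system with zero force reads
\[
\bar\partial(2\partial v_+-\chi)=0,\qquad\partial(2\bar\partial v_--\chi)=0,\qquad\partial v_++\bar\partial v_-=0.
\]
For a homogeneous solution, the two brackets therefore equal $4\lambda a_1\sz^{\lambda-1}$ and $4\lambda a_2\bar\sz^{\lambda-1}$ for some $a_1,a_2$. Their sum is $-2\chi$, and one integration gives $v_\pm$. So the homogeneous solutions are the pairs \eqref{goursat}, with $a$ unique.

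On a side with unit tangent $\bm\tau$ and normal $n=-i\tau$ (in complex notation), the $+$ component of the traction is
\[
n(2\partial v_+-\chi)-(n\partial-\bar n\bar\partial)v_+=-i\,\partial_{\bm\tau}(4a_1\sz^\lambda-v_+).
\]
Likewise, the $-$ component is $i\,\partial_{\bm\tau}(4a_2\bar\sz^\lambda-v_-)$. Here $\partial_{\bm\tau}$ acts as multiplication by $\pm\lambda/r$. Up to nonvanishing analytic factors, the boundary data are thus
\[
\kappa a_1e^{\pm i\lambda\omega_j}+\lambda a_2e^{\pm i\omega_j}+a_4,\qquad\kappa a_2e^{\mp i\lambda\omega_j}+\lambda a_1e^{\mp i\omega_j}+a_3,
\]
with $\kappa=3$ for the traction and $\kappa=-1$ for the velocity. Eliminating $a_3$ and $a_4$, we find that $\det\mathcal M(\lambda)$ is the left side of \eqref{char} times a nonvanishing analytic function.

At a simple zero of the determinant, the kernel is a line $\mathbb Ca$ and the equation $\mathcal M'(\lambda)a+\mathcal M(\lambda)a'=0$ has no solution $a'$. Suppose there were a mode with logarithms. Differentiating $\tau^{-\lambda}V_\tau$ repeatedly in $\ln\tau$, we would obtain one that is linear in $\ln r$. Up to a factor it would be $\partial_\lambda U(\lambda,a)+U(\lambda,a')$, with $a'$ solving that equation, a contradiction.

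For a Neumann mode we have $v_+=4a_1\sz^\lambda$ and $v_-=4a_2\bar\sz^\lambda$ on the sides. Since $a_1=a_2=0$ would force $a=0$, the last claim follows.
\end{proof}

\begin{remark}
Equation \eqref{char} with $\kappa=3$ is also the classical equation for a clamped elastic wedge with Kolosov constant $3$; see \cite{Wil}. In \cite[Section 4]{GMSZ} the Neumann exponents are identified with the Dirichlet exponents. That identification is valid for the symmetric stress tensor, but not for the traction that arises from \eqref{P}. The regularity stated there is unaffected, since $\min\{1,\zeta\}\ge\min\{1,\xi\}$.
\end{remark}

When $\zeta=2$ the mode is a polynomial, and the singularity comes from a resonance with constant forces. The next lemma covers this case too.

\begin{lemma}\label{sing}
In the sector of angle $\omega$ there is a real pair $S=(\bm s,\varsigma)$ that solves the Stokes system with a constant force and zero traction and has the following properties.
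\begin{itemize}
\item[(a)] If $\zeta\ne2$, then $S$ spans the Neumann modes of degree $\zeta$, and $\bm s=r^\zeta\bm e$ with some $\bm e\ne\bm0$ on each side.
\item[(b)] If $\zeta=2$, then $S_\tau-\tau^2S\in\mathbb P_2$ for all $\tau$, and $\bm s=r^2\ln r\,\bm e+r^2\bm e'$ with some $\bm e\ne\bm0$ on each side. For every constant force, the Neumann problem in the sector has a solution in $\mathbb P_2+\mathbb RS$.
\end{itemize}
Furthermore, at any corner and for either boundary condition, if $2$ is not a root of \eqref{char}, then for every constant force the problem in the sector has a solution in $\mathbb P_2$.
\end{lemma}
\begin{proof}
Part (a) follows from Lemmas \ref{roots} and \ref{modes}. Let $\mathbb Q$ be the six-dimensional space of pairs $(\curl\Psi,\chi)$ with a cubic form $\Psi$ and a linear form $\chi$, where $\curl\Psi=(\partial_2\Psi,-\partial_1\Psi)$. Let $\Lambda:\mathbb Q\to\mathbb R^2\times\mathbb R^4$ give the force and the boundary data at $r=1$. Its kernel consists of the real homogeneous modes of degree $2$. If there are none, $\Lambda$ is onto, which proves the last statement.

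Let $\zeta=2$, so that $\operatorname{ran}\Lambda$ has codimension one. Choose $a$ such that $U(2,a)$ is a real mode. The real pair $\dot U=\partial_\lambda U(2,a)$ has zero force and traction $r\mathcal M'(2)a$. By Lemma \ref{modes}, $(\bm0,\mathcal M'(2)a)\notin\operatorname{ran}\Lambda$.

On the other hand, the second component of $\Lambda$ is onto $\mathbb R^4$. Indeed, the two normal tractions can be adjusted by $\chi$, and the tangential tractions $\pm\partial_{\bm\tau}\partial_{\bm n}^2\Psi$ of two nonparallel sides are independent functionals of $\Psi$. Choose $P\in\mathbb Q$ with the same traction as $\dot U$, and put $S=\dot U-P$. The data of $S$ lie outside $\operatorname{ran}\Lambda$, so all data are attained in $\mathbb Q+\mathbb RS$. The other claims in (b) hold because $S-U(2,a)\ln r$ is homogeneous of degree $2$.
\end{proof}

Let $\Omega_j(\tau)=\{x\in\Omega:|x-x^j|<\tau\}$, and fix $R_0$ such that the sets $\Omega_j(4R_0)$ are disjoint sectors. For an integer $m\ge0$ and $b>0$, define spaces of pairs and of forces on these sectors by the norms
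\[
\|V\|_{\mathcal K^m_b}=\|r^{-b-1}\bm v\|_{L^2}+\sum_{i=0}^{m+1}\|r^{i-b}\nabla^i\cG V\|_{L^2},\qquad\|\bm f\|_{\mathcal F^m_b}=\sum_{i=0}^m\|r^{i-b+1}\nabla^i\bm f\|_{L^2}.
\]
Let $E_\tau$ be the segment of length $\tau\le R_0$ that starts at $x^j$ and runs along a side. Lemma \ref{sing} and the scaled trace inequality give
\begin{equation}\label{edge}
\dist_{\bm L^2(E_\tau)}(\bm s,\mathcal P_n^2)=\gamma_n\tau^{\zeta+1/2},\qquad\|\bm v\|_{\bm L^2(E_\tau)}\le C\tau^{b+1/2}\|V\|_{\mathcal K^0_b}.
\end{equation}
The first identity holds with $\gamma_n>0$ for all $n\ge1$ if $\zeta\ne2$, and for all $n\ge2$ if $\zeta=2$.

We use two known results. The first is Kondrat'ev's expansion theorem, specialized to solutions of finite energy.

\begin{theorem}[{\cite{Ko}; for systems, \cite[Section 1.4]{KMR} and \cite[Chapters 3 and 4]{NP}}]\label{kond}
Let $V\in\bm H^1\times L^2$ be a weak solution of the Stokes system in $\Omega_j(3R_0)$ with force $\bm f\in\mathcal F^m_b$, and with zero Dirichlet data on both sides or zero Neumann data on both sides. Suppose that no mode has a degree with real part $b$. Then in $\Omega_j(2R_0)$ the pair $V$ is the sum of a constant velocity, finitely many modes with $0<\re\lambda<b$, and a remainder in $\mathcal K^m_b$. The coefficients and the norm of the remainder are bounded by $C(\|\bm f\|_{\mathcal F^m_b}+\|V\|_{\Omega_j(3R_0)})$.
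\end{theorem}

\begin{theorem}[{\cite[Theorem 5.5]{Da}}]\label{dauge}
The solution of the Dirichlet problem with force $\bm f\in\bm L^2(\Omega)$ satisfies $\|\bm v\|_{\bm H^{3/2}(\Omega)}+\|\chi\|_{H^{1/2}(\Omega)}\le C\|\bm f\|_{\bm L^2(\Omega)}$.
\end{theorem}

\section{The control problem in the energy space}\label{S3}

We write the optimality system as a Neumann problem and a Dirichlet problem that are coupled only through a term of order zero. For $W=(\bm w,\rho)$, $Z=(\bm z,q)$ and $\cV=(V,V')$, define the symmetric form
\begin{equation}\label{form}
\cB((W,Z),\cV)=B(W,V)-B(Z,V')+\alpha^{-1}(\bm w+\bm z,\bm v+\bm v').
\end{equation}
Up to a change of unknowns, this is the Stokes counterpart of the saddle point formulation for the Laplacian in \cite{LLSY}.

The next lemma serves for both the continuous and the discrete problem. Let $\bm Y\subset\bm H^1(\Omega)$ and $Q\subset L^2(\Omega)$ be closed subspaces that contain the affine fields and the constants, respectively. Put $\bm Y^0=\bm Y\cap\bm H^1_0(\Omega)$, and assume that for some $\gamma>0$
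\begin{equation}\label{infsup}
\sup_{\bm0\ne\bm v\in\bm Y^0}\frac{(\chi,\nabla\cdot\bm v)}{\|\nabla\bm v\|_{\bm L^2(\Omega)}}\ge\gamma\|\chi\|_{L^2(\Omega)}\qquad\text{for all }\chi\in Q\text{ with }(\chi,1)=0.
\end{equation}
Let $\bm K=\{\bm v\in\bm Y:(\chi,\nabla\cdot\bm v)=0\ \forall\chi\in Q\}$ and $\bm K^0=\bm K\cap\bm Y^0$. We call $\bm y\in\bm K$ a \emph{state} if $(\nabla\bm y,\nabla\bm v')=0$ for all $\bm v'\in\bm K^0$. For $\bm Y\times Q=X$, the states are the fields $\bm y_{\bm u}$ with $\bm u\in\bm V^{1/2}(\Gamma)$.

\begin{lemma}\label{stab}
Let $\mathcal Y=(\bm Y\times Q)\times(\bm Y^0\times Q)$. For each $\ell\in(\bm Y\times\bm Y^0)'$ there is a unique $(W,Z)\in\mathcal Y$ with $(q,1)=0$ and
\[
\cB((W,Z),\cV)=\ell(\bm v,\bm v')\qquad\forall\cV\in\mathcal Y.
\]
It satisfies $\|W\|_\Omega+\|Z\|_\Omega\le C(\Omega,\alpha,\gamma)\|\ell\|$. If $\ell(\bm v,\bm v')=(\bm y_d,\bm v+\bm v')$, then $\bm y=(\bm w+\bm z)/\alpha$ is the state that minimizes $\|\bm y-\bm y_d\|^2_{\bm L^2(\Omega)}+\alpha\|\nabla\bm y\|^2_{\bm L^2(\Omega)}$.
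\end{lemma}
\begin{proof}
The field $x\mapsto x$ controls constant pressures, so \eqref{infsup} implies an inf-sup condition for $\bm Y\times Q$ as well. A constant pressure in $V'$ gives a trivial equation. By Brezzi's theory \cite{BBF}, it is therefore enough to solve the problem on $\bm K\times\bm K^0$. With $\alpha\bm y=\bm w+\bm z$ and $\bm t=\bm v+\bm v'$, the form there becomes
\[
\alpha(\nabla\bm y,\nabla\bm t)+(\bm y,\bm t)-(\nabla\bm z,\nabla\bm t)-\alpha(\nabla\bm y,\nabla\bm v').
\]
This is again a saddle point form. Its principal part is coercive on $\bm K$, and the choice $\bm t=\bm z$ verifies the inf-sup condition for the coupling. This proves the first part.

For the right side $(\bm y_d,\bm t)$, the choice $\bm t=\bm0$ shows that $\bm y$ is a state. If $\bm t$ is a state, we obtain $\alpha(\nabla\bm y,\nabla\bm t)+(\bm y-\bm y_d,\bm t)=0$, which characterizes the minimizer.
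\end{proof}

Let $(\bar W,\bar Z)\in X\times X^0$ be the solution of
\begin{equation}\label{opt}
\cB((\bar W,\bar Z),\cV)=(\bm y_d,\bm v+\bm v')\qquad\forall\cV\in X\times X^0.
\end{equation}
The optimal state is $\bar{\bm y}=(\bar{\bm w}+\bar{\bm z})/\alpha$, so that
\[
\alpha\bar{\bm u}=\bar{\bm w}|_\Gamma .
\]
The pair $\bar W$ solves the Neumann problem with force $\bm y_d-\bar{\bm y}$. The adjoint pair $\bar Z$ solves the Dirichlet problem with the opposite force.

Let $\zeta_+$ be the smallest of the numbers $5/2$, $\pi/\omega$ and $\zeta_j$ with $\omega_j<\omega$. By Lemma \ref{order}, $\zeta_+>\zeta$. At a corner with $\omega_j=\omega$, let $S_j$ be the pair from Lemma \ref{sing}.

\begin{theorem}\label{reg}
Let $\bm y_d\in\bm H^m(\Omega)$ for an integer $m\ge0$. Let $0<b<\zeta_+$ and $b\ne\zeta$, with $b\le1$ if $m=0$ and $b<2$ if $m=1$. Then $\cG\bar W$ and $\cG\bar Z$ are of class $H^{m+1}$ outside any neighborhood of the corners, and
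\begin{equation}\label{expW}
\bar W=P_j+c_jS_j+W_j\quad\text{in }\Omega_j(2R_0),\qquad P_j\in\mathbb P_2,\quad W_j\in\mathcal K^m_b.
\end{equation}
The term $c_jS_j$ is present only if $\omega_j=\omega$ and $b>\zeta$, and then $c_j$ does not depend on $m$ and $b$. If in addition $b<\xi$ and $b\ne1$, then
\[
\bar Z=P_j'+Z_j\quad\text{in }\Omega_j(2R_0),\qquad P_j'\in\mathbb P_2,\quad Z_j\in\mathcal K^m_b.
\]
For $b<2$ the pairs $P_j$ and $P_j'$ are constant. All terms are linear in $\bm y_d$ and are bounded by $C\|\bm y_d\|_{\bm H^m(\Omega)}$ in the respective norms.
\end{theorem}
\begin{proof}
We use induction on $m$. Put $\bm f=\bm y_d-\bar{\bm y}$. We claim that $\bm f$ is of class $H^m$ away from the corners, and that near $x^j$
\begin{equation}\label{force}
\bm f\in\mathcal F^m_b\quad\text{if }b<2,\qquad\bm f-\bm f_j\in\mathcal F^m_b\ \text{ for a constant }\bm f_j\quad\text{if }b\ge2.
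\end{equation}
Every field in $\bm H^m(\Omega)$ has this property, by the restrictions on $b$ and the embeddings $H^1\subset L^p$ for $p<\infty$ and $H^2\subset C^{0,t}$ for $t<1$. This covers $\bm y_d$, and also $\bar{\bm y}$ if $m\le1$. If $m\ge2$, we apply the theorem with $m-2$ and $b=1/2$. It shows that $\bar{\bm y}$ is of class $H^m$ away from the corners, and that near $x^j$ it is a constant plus an element of $\mathcal F^m_{5/2}$. Constants belong to $\mathcal F^m_b$ for $b<2$, so the claim follows.

The shift theorem now gives the regularity away from the corners. If $b\ge2$, then $\omega<\pi/2$, and $2$ is a root of \eqref{char} only in the Neumann case with $\zeta_j=\zeta=2$. For such $b$ we first subtract from $\bar W$ and $\bar Z$ the solutions for the forces $\pm\bm f_j$ given by Lemma \ref{sing}.

We then apply Theorem \ref{kond}. Since $b<\pi/\omega_j$, Lemmas \ref{roots} and \ref{modes} show that the only Neumann modes with $0<\re\lambda\le b$ have degree $\zeta$. They are multiples of $S_j$, or elements of $\mathbb P_2$ if $\zeta=2$. For $b<\xi$, the only Dirichlet modes in this range are the constant pressures, which have degree $1$. This gives the expansions. By \eqref{edge}, $c_j$ is determined by $\bar W$.
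\end{proof}

The error analysis uses this theorem through one seminorm. Let $\tau_l=2^{-l}R_0$, $A_0=\{x\in\Omega:r>R_0\}$, and $A_l=\{x\in\Omega:\tau_l<r<2\tau_l\}$ for $l\ge1$. For a fixed integer $k\ge1$, let $[V]_b$ be the smallest number such that
\begin{align}
\inf_{P\in\mathbb P_k}|V-P|_{\Omega_j(\tau)}&\le[V]_b\,\tau^b&&\text{for all }j\text{ and }0<\tau\le R_0,\label{sb1}\\
\|\nabla^k\cG V\|_{L^2(A_l)}+\tau_l\|\nabla^{k+1}\cG V\|_{L^2(A_l)}&\le[V]_b\,\tau_l^{b-k}&&\text{for all }l\ge0.\label{sb2}
\end{align}

\begin{corollary}\label{regb}
If $0<b\le\zeta$ and $b<\min\{\xi,k+1\}$, then $[\bar W]_b+[\bar Z]_b\le C\|\bm y_d\|_{\bm H^k(\Omega)}$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{reg} with $m=k$ and an admissible exponent slightly larger than $b$ and smaller than $\min\{\xi,k+1\}$. The polynomial parts belong to $\mathbb P_k$. The remainders satisfy \eqref{sb1} and \eqref{sb2} by the definition of their norm. If $S_j$ occurs, then $\zeta<k+1$, so $S_\tau-\tau^\zeta S\in\mathbb P_k$. Scaling then gives both bounds for $S_j$ with the exponent $\zeta\ge b$.
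\end{proof}

For the lower bounds we need to know that the singularity does occur.

\begin{lemma}\label{generic}
(a) If $k\ge1$, $\zeta<k+1$ and $\omega_j=\omega$, then $\bm y_d\mapsto c_j$ is a nonzero bounded linear functional on $\bm H^k(\Omega)$.

(b) There is $\bm y_d\in\bm H^1(\Omega)$ for which $\bar{\bm u}$ is not affine on some side of $\Omega$.
\end{lemma}
\begin{proof}
Let $\bm g$ be smooth with compact support in an open side. Choose coordinates in which the side lies in $\{x_2=0\}$ and $\Omega$ lies locally above it. Let $\vartheta$ be a cutoff function that has small support and equals one near $0$. The smooth solenoidal pair
\begin{equation}\label{lift}
\big(\curl(-\tfrac12x_2^2g_1(x_1)\vartheta(x_2)),\ g_2(x_1)\vartheta(x_2)\big)
\end{equation}
has zero velocity on $\Gamma$ and traction $\bm g$.

For (a), write $S_j=(\curl\Psi,\varsigma)$ and start from $(\curl(\eta\Psi),\eta\varsigma)$, where $\eta$ is a cutoff function at $x^j$. For (b), start from a smooth solenoidal pair that vanishes near the corners and has a nonzero velocity trace. In both cases, subtract pairs of the form \eqref{lift} to remove the traction. The resulting pair $W$ solves the Neumann problem with a force $\bm f\in\bm C^\infty(\bar\Omega)$. Let $Z$ solve the Dirichlet problem with force $-\bm f$. Then $(W,Z)$ solves \eqref{opt} for
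\[
\bm y_d=\bm f+(\bm w+\bm z)/\alpha\in\bm H^1(\Omega).
\]
This proves (b).

In case (a) with $\zeta<2$, the functional $c_j$ is bounded on $\bm H^1(\Omega)$ and equals one at this target. If $\zeta\ge2$, Theorem \ref{reg} with $m=1$ and $b=3/2$ shows that $\bm w+\bm z\in\bm H^2(\Omega)$. So the same is true with $\bm H^2(\Omega)$ in place of $\bm H^1(\Omega)$, and in this case $k\ge2$. Since $\bm H^k(\Omega)$ is dense in the respective space, (a) follows.
\end{proof}

\section{FEM for the energy space control problem}\label{S4}

Let $\{\mathcal T_h\}$ be a shape-regular family of conforming triangulations, with parameter $0<h\le1/2$. For a triangle $T$, let $h_T$ be its diameter and $\Delta_T$ the union of the triangles that touch it. Let $X_h=\bm Y_h\times Q_h$ be the Mini space, for which we set $k=1$, or the Taylor--Hood space $\mathcal P_k$--$\mathcal P_{k-1}$ with $k\ge2$. Put $X_h^0=X_h\cap X^0$.

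We assume throughout that \eqref{infsup} holds with $\gamma$ independent of $h$. This is automatic for the Mini element. For Taylor--Hood elements it holds if every triangle has a vertex in $\Omega$; see \cite{BBF,GS}.

Let $\bm U_h$ be the space of traces of $\bm Y_h$ with zero flux. For $\bm u_h\in\bm U_h$, let $\bm E_h\bm u_h$ be the finite element Stokes velocity with boundary value $\bm u_h$. The discrete problem of \cite{GMSZ} is
\begin{equation}\label{Ph}
\min_{\bm u_h\in\bm U_h}\ \frac12\|\bm E_h\bm u_h-\bm y_{d,h}\|^2_{\bm L^2(\Omega)}+\frac\alpha2\|\nabla\bm E_h\bm u_h\|^2_{\bm L^2(\Omega)}.
\end{equation}
We take $\bm y_{d,h}$ to be the $\bm L^2(\Omega)$ projection of $\bm y_d$ onto $\bm Y_h$. By Lemma \ref{stab}, any other choice adds at most $C\|\bm y_d-\bm y_{d,h}\|_{\bm L^2(\Omega)}$ to the error.

The fields $\bm E_h\bm u_h$ are the states of $\bm Y_h\times Q_h$. Hence the solution of \eqref{Ph} is given by $\alpha\bar{\bm u}_h=\bar{\bm w}_h|_\Gamma$, where $(\bar W_h,\bar Z_h)\in X_h\times X_h^0$ satisfies
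\begin{equation}\label{galerkin}
\cB((\bar W-\bar W_h,\bar Z-\bar Z_h),\cV_h)=0\qquad\forall\cV_h\in X_h\times X_h^0.
\end{equation}

\subsection{Graded meshes}

\begin{definition}
Let $0<\mu\le\nu\le1$, and put
\[
\hat r=\max\{r,h^{1/\mu}\},\qquad\delta=h^{1/\nu}\hat r^{1-\mu/\nu},\qquad\hat d=\max\{d,\delta\},\qquad\fh=h\,\hat d^{\,1-\nu}\hat r^{\,\nu-\mu}.
\]
The family is \emph{$(\mu,\nu)$-graded} if $h_T\le C_0\min_T\fh$ for all triangles, with $C_0$ independent of $h$.
\end{definition}

The admissible element size is thus of order $h$ in the interior, $h^{1/\nu}$ along the sides away from the corners, and $h^{1/\mu}$ at the corners. For $\mu=\nu=1$ we have $\fh=h$. The boundary concentrated meshes of \cite{PW} correspond to $\mu=\nu=1/2$.

Since $\fh=\delta^\nu\hat d^{\,1-\nu}$, we have $\delta\le\fh\le\hat d\le\hat r$. Logarithmic differentiation then shows, in turn, that $\delta$, $\hat d$ and $\fh$ are Lipschitz with constant one.

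\begin{lemma}\label{mesh}
If $\nu>1/2$, there is a shape-regular $(\mu,\nu)$-graded family with $\#\mathcal T_h\le Ch^{-2}$ in which every triangle has a vertex in $\Omega$.
\end{lemma}
\begin{proof}
Start from a fixed mesh in which every triangle has a vertex in $\Omega$, labelled as in \cite{BDD}. Bisection preserves the vertex property. Repeatedly mark the triangles with $h_T>\min_T\fh$, and refine by newest vertex bisection with conforming closure. The process stops because $\fh\ge h^{1/\mu}$. By \cite[Theorem 2.4]{BDD}, the number of added triangles is at most a constant times the total number of marked ones.

On a marked triangle we have $\fh\le2h_T$. For almost every $x$, the marked triangles containing $x$ are nested and their areas decrease at least by half, so the sum of their reciprocal areas is at most $C\fh(x)^{-2}$. The number of marked triangles is therefore at most
\[
C\int_\Omega\fh^{-2}\le Ch^{-2}\int_\Omega d^{2\nu-2}r^{2\mu-2\nu}.
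\]
Polar coordinates at the corners show that the last integral is finite for $\nu>1/2$ and $\mu>0$.
\end{proof}

\subsection{Error analysis}

We begin with the two main results. Put
\[
\mathcal R(h)=\begin{cases}h^{\min\{k+1/2,\,\zeta\}}&\text{if }\zeta\ne k+1/2,\\ h^{k+1/2}|\ln h|^{1/2}&\text{if }\zeta=k+1/2.\end{cases}
\]

\begin{theorem}\label{main1}
Suppose that $h_T\le h$ for all $T\in\mathcal T_h$. Let $\bar{\bm u}$ and $\bar{\bm u}_h$ solve \eqref{P} and \eqref{Ph}.
\begin{itemize}
\item[(a)] If $\bm y_d\in\bm L^2(\Omega)$, then $\|\bar{\bm u}-\bar{\bm u}_h\|_{\HG}\le Ch^{\min\{1,\zeta\}}\|\bm y_d\|_{\bm L^2(\Omega)}$.
\item[(b)] If $\bm y_d\in\bm H^k(\Omega)$, then $\|\bar{\bm u}-\bar{\bm u}_h\|_{\HG}\le C\mathcal R(h)\|\bm y_d\|_{\bm H^k(\Omega)}$.
\item[(c)] There is a closed proper subspace $\bm N\subset\bm H^k(\Omega)$, independent of the meshes, with the following property. If the family is quasi-uniform, that is, $h_T\ge ch$ for all $T$, and if $\bm y_d\in\bm H^k(\Omega)\setminus\bm N$, then
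\[
\liminf_{h\to0}\ \mathcal R(h)^{-1}\inf_{\bm v_h\in\bm Y_h}\|\bar{\bm u}-\bm v_h\|_{\HG}>0.
\]
\end{itemize}
\end{theorem}

\begin{theorem}\label{main2}
Let $\bm y_d\in\bm H^k(\Omega)$, and let the family be $(\mu,\nu)$-graded with $\nu\ne\frac{2k+1}{4k}$. Put
\begin{equation}\label{s}
s=\min\Big\{2k,\ \frac{k+1/2}{\nu}\Big\}.
\end{equation}
If $\mu s<\min\{\xi,\zeta\}$, then
\[
\|\bar{\bm u}-\bar{\bm u}_h\|_{\HG}\le Ch^s\|\bm y_d\|_{\bm H^k(\Omega)}.
\]
In particular, for $\frac12<\nu<\frac{2k+1}{4k}$ and $\mu\le\frac1{4k}$, the meshes of Lemma \ref{mesh} give the order $2k$ with $O(h^{-2})$ triangles on every polygon.
\end{theorem}

The proofs use three standard properties of the spaces.
\begin{itemize}
\item[(H1)] There is a Scott--Zhang operator $\Pi_h:X\to X_h$ \cite{SZ}, with averages over triangles for the pressure, such that $\Pi_hX^0\subset X_h^0$ and, for $0\le i\le k$,
\[
|V-\Pi_hV|_T+h_T^{-1}\|\bm v-\Pi_h\bm v\|_{\bm L^2(T)}\le C\inf_{P\in\mathbb P_k}|V-P|_{\Delta_T}\le Ch_T^i\|\nabla^i\cG V\|_{L^2(\Delta_T)}.
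\]
\item[(H2)] The nodal interpolant $I_h$ reproduces $\mathbb P_k$, and for smooth $\eta$ and $V_h\in X_h$,
\[
\|\eta V_h-I_h(\eta V_h)\|_T\le Ch_T\|\eta\|_{W^{2,\infty}}\|V_h\|_T.
\]
\item[(H3)] For $V\in X$ there is $R_hV\in X_h$, unique up to a constant velocity, with $B(V-R_hV,V_h)=0$ for all $V_h\in X_h$. It satisfies $|R_hV|_\Omega\le C|V|_\Omega$.
\end{itemize}
Property (H3) is Brezzi's theorem on $(\bm Y_h/\mathbb R^2)\times Q_h$. Property (H2) is superapproximation \cite{NS,Be}; for the Mini velocity the nodes include the barycenters. To verify it, let $\eta_T$ and $\bm v_T$ be the means over $T$, and write
\[
(1-I_h)(\eta\bm v_h)=(1-I_h)\big[(\eta-\eta_T)(\bm v_h-\bm v_T)\big]+\bm v_T(1-I_h)\eta,
\]
and $(1-I_h)(\eta\chi_h)=(1-I_h)[(\eta-\eta_T)\chi_h]$. The bound then follows from the maximum norm stability of $I_h$, inverse estimates and Poincar\'e's inequality.

The key lemma says that a discrete solution of the homogeneous equations has a residual of order $k$ in the interior. It is a variant of the interior estimates of Nitsche and Schatz \cite{NS}, which were extended to the Stokes system by Arnold and Liu \cite{AL}. We need it for the coupled form and without quasi-uniformity, so we give a proof.

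\begin{lemma}\label{key}
Let $\Phi_h\in X_h\times X_h^0$ satisfy $\cB(\Phi_h,\cV_h)=0$ for all $\cV_h\in X_h^0\times X_h^0$. Let $D$ be a disc of radius $R$ such that the concentric disc $2D$ has its closure in $\Omega$. Let $H$ be the largest diameter of a triangle that meets $2D$, and suppose that $H\le R/(11k)$. Then
\[
|\cB(\Phi_h,\cV)|\le C\Big(\frac HR\Big)^k\|\Phi_h\|_{2D}\,|\cV|_D
\]
for all $\cV\in X^0\times X^0$ that vanish outside $D$.
\end{lemma}
\begin{proof}
\emph{Step 1: scaling.} Put the origin at the center of $D$ and replace every pair $V$ by $V_R$. This preserves $B$, the seminorms $|\cdot|$ and property (H3). It replaces $\alpha^{-1}$ in \eqref{form} by $\beta=R^2/\alpha\le C$. We keep the notation, so that now $R=1$ and $H\le1/(11k)$. Let $D_t$ be the disc of radius $t$, and put
\[
N=|\Phi_h|_{D_2}+\beta\|\bm\phi_h^1+\bm\phi_h^2\|_{\bm L^2(D_2)},
\]
where $\bm\phi_h^1,\bm\phi_h^2$ are the two velocities of $\Phi_h$. In terms of the original variables, $N\le C\|\Phi_h\|_{2D}$.

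For $1\le t\le2$, let $\varrho(t)$ be the supremum of $\cB(\Phi_h,\cV)$ over all $\cV$ that vanish outside $D_t$ and satisfy $|\cV|_{D_t}\le1$. By Poincar\'e's inequality, $\varrho(t)\le CN$. We shall prove
\begin{equation}\label{iter}
\varrho(t)\le CH\varrho(t+1/k)+CH^kN\qquad(1\le t\le2-1/k).
\end{equation}
Applying this $k$ times gives $\varrho(1)\le CH^kN$, which is the assertion.

Put $t_i=t+i/(5k)$ and $\varrho'=\varrho(t_5)$. If a triangle meets $D_{t_i}$ with $i\le4$, then its patch lies in $D_{t_{i+1}}$.

\emph{Step 2: a splitting of $\Phi_h$.} Let $\cH^i=(\bm H^{i+1}(\mathbb R^2)\times H^i(\mathbb R^2))^2$. Take $\vartheta\in C_c^\infty(D_{t_4})$ equal to one on $D_{t_3}$, and define $\ell(\cV)=\cB(\Phi_h,\vartheta\cV)$. By hypothesis we may subtract $\Pi_h(\vartheta\cV)$ from the test function. Together with (H1), this gives
\[
\|\ell\|_{(\cH^0)'}\le C\varrho',\qquad\|\ell\|_{(\cH^1)'}\le CH\varrho'.
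\]
Write $\ell=\ell_0+\ell_1$, where $\ell_0$ contains the Fourier frequencies of modulus at most one. Then $\ell_0$ is a smooth function, and each of its Sobolev norms is bounded by $CH\varrho'$.

We next solve $\cB(\Xi,\cdot)=\ell_1$ on $\mathbb R^2$. Let $L$ be the Stokes operator associated with $B$, let $\ell_1=(F^1,F^2)$, and let $\bm e^1,\bm e^2$ be the velocities of $\Xi=(\Xi^1,\Xi^2)$. The equation is equivalent to the triangular system
\begin{equation}\label{triang}
L(\Xi^1+\Xi^2)=F^1-F^2,\qquad L\Xi^1=F^1-\beta(\bm e^1+\bm e^2,0).
\end{equation}
At a frequency of modulus $\lambda>0$, the equation $LV=(\bm f,g)$ is uniquely solvable, and $\lambda|\hat{\bm v}|+|\hat\chi|\le C(\lambda^{-1}|\hat{\bm f}|+|\hat g|)$. Only $\lambda>1$ occurs in \eqref{triang}. We thus obtain a solution with
\begin{equation}\label{Xi}
\|\Xi\|_{\cH^0}\le C\varrho',\qquad\|\Xi\|_{\cH^{-1}}\le CH\varrho'.
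\end{equation}

In $D_{t_3}$, the difference $\Phi=\Phi_h-\Xi$ solves the system \eqref{triang} with the smooth right side $\ell_0$. Also $|\Phi|_{D_2}+\beta\|\bm\phi^1+\bm\phi^2\|_{\bm L^2(D_2)}\le CN$. We apply interior Stokes regularity first to $\Phi^1+\Phi^2$ and then to $\Phi^1$, each time after subtracting the mean velocity. This bounds $\cG\Phi$ in $C^k(\overline{D_{t_2}})$ by $CN$.

Let $G$ be the union of the triangles that meet $D_{t_1}$, and put $\Theta_h=\Phi_h-I_h\Phi$ on $G$. Since $\Xi-\Theta_h=I_h\Phi-\Phi$, we get
\begin{equation}\label{Theta}
\|\Xi-\Theta_h\|_G\le CH^kN,\qquad\|\Theta_h\|_G\le C\varrho'+CH^kN.
\end{equation}

\emph{Step 3: proof of \eqref{iter}.} Let $\cV$ vanish outside $D_t$, with $|\cV|_{D_t}\le1$. Apply $R_h$ to both components, and normalize the velocities to have mean zero on $D_2$. Call the result $\cV_h\in X_h\times X_h$, and put $\cE=\cV-\cV_h$. By (H3) and Poincar\'e's inequality, $\|\cV_h\|_{D_2}+\|\cE\|_{D_2}\le C$.

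Take $\eta\in C_c^\infty(D_{t_1})$ equal to one on $D_t$. Then $\cV=\eta\cV_h+\eta\cE$ and $I_h(\eta\cV_h)\in X_h^0\times X_h^0$, so
\[
\cB(\Phi_h,\cV)=\cB\big(\Phi_h,\eta\cV_h-I_h(\eta\cV_h)\big)+\ell_0(\eta\cE)+\cB(\Xi,\eta\cE).
\]
The first term is at most $CH\varrho'$ by (H2). The same bound holds for the second term, and by \eqref{Xi} for the part of the third term that contains $\beta$.

It remains to bound $B(\Xi^i,\eta\cE^i)$ for $i=1,2$. Write $\Xi^i=(\bm e,\epsilon)$ and $\cE^i=(\bm g,\psi)$. An integration by parts gives
\[
B(\Xi^i,\eta\cE^i)-B(\eta\Xi^i,\cE^i)=-\big(\bm e,\bm g\Delta\eta+2(\nabla\eta\cdot\nabla)\bm g\big)-(\epsilon,\bm g\cdot\nabla\eta)+(\psi,\bm e\cdot\nabla\eta).
\]
The right side is bounded by $C\|\Xi\|_{\cH^{-1}}\|\cE\|_{D_2}\le CH\varrho'$. Finally, the orthogonality in (H3), together with (H2) and \eqref{Theta}, yields
\[
|B(\eta\Xi^i,\cE^i)|=\big|B\big(\eta\Xi^i-I_h(\eta\Theta_h^i),\cE^i\big)\big|\le C\|\Xi-\Theta_h\|_G+CH\|\Theta_h\|_G\le CH\varrho'+CH^kN.
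\]
This proves \eqref{iter}.
\end{proof}

For $x\in\Omega$, let $H(x)$ be the largest diameter of a triangle that meets the open disc of center $x$ and radius $d(x)$. Define
\[
\sigma(x)=\min\Big\{1,\frac{H(x)}{d(x)}\Big\},\qquad\tn V^2=\sum_{T\in\mathcal T_h}\int_T\sigma^{2k}\big(|\cG V|^2+h_T^{-2}|\bm v|^2\big).
\]
Weights of this kind appear in the a posteriori flux estimates of Bertoluzza, Burman and He \cite{BBH} for scalar problems. The following best approximation property holds on every shape-regular, inf-sup stable family.

\begin{lemma}\label{best}
Let $h_{\max}=\max_Th_T$. For all $V_h\in X_h$ and $V_h'\in X_h^0$,
\[
\|\bar{\bm u}-\bar{\bm u}_h\|_{\HG}\le C\tn{\bar W-V_h}+C\min\big\{\tn{\bar Z-V_h'},\ h_{\max}\|\bm y_d\|_{\bm L^2(\Omega)}\big\}.
\]
\end{lemma}
\begin{proof}
Let $\|\bm g\|_{\bm H^{-1/2}(\Gamma)}=1$. Let $\Phi_h\in X_h\times X_h^0$ be the solution given by Lemma \ref{stab} for $\ell(\bm v,\bm v')=\langle\bm g,\bm v\rangle_\Gamma$. Then $\|\Phi_h\|_\Omega\le C$, and $\Phi_h$ satisfies the hypothesis of Lemma \ref{key}. By \eqref{galerkin} and the symmetry of $\cB$,
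\begin{equation}\label{repr}
\alpha\langle\bm g,\bar{\bm u}-\bar{\bm u}_h\rangle_\Gamma=\langle\bm g,\bar{\bm w}-\bm v_h\rangle_\Gamma-\cB\big(\Phi_h,(\bar W-V_h,\bar Z-V_h')\big).
\end{equation}

Take a Whitney covering of $\Omega$ by discs $D_i$, $i\ge1$. The radius $R_i$ is a quarter of the distance from the center to $\Gamma$, and the discs $2D_i$ have bounded overlap. Let $\eta_i\in C_c^\infty(D_i)$ be a partition of unity with $|\nabla\eta_i|\le C/R_i$. Let $H_i$ be the largest diameter of a triangle that meets $2D_i$. For $x\in D_i$ we have $3R_i<d(x)<5R_i$, and hence $H_i\le H(x)$. Therefore
\begin{equation}\label{sig}
\min\{1,H_i/R_i\}\le5\sigma(x)\qquad(x\in D_i).
\end{equation}

Let $I$ be the finite set of indices with $H_i\le R_i/(11k)$, and put $\eta_0=1-\sum_{i\in I}\eta_i$. For $i\in I\cup\{0\}$ we have $|\nabla\eta_i|\le C/h_T$ on each triangle $T$. By \eqref{sig}, $\sigma$ is bounded below wherever $\eta_0$ or its gradient is nonzero. So for every $V\in X$,
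\[
\|\eta_0V\|_\Omega^2+\sum_{i\in I}(H_i/R_i)^{2k}|\eta_iV|_{D_i}^2\le C\tn V^2.
\]
Since $\eta_0=1$ near $\Gamma$, this gives $\|\bm v\|_{\HG}\le C\tn V$. With Lemma \ref{key} and the Cauchy--Schwarz inequality it also gives, for $\cV=(V,V')\in X\times X^0$,
\[
|\cB(\Phi_h,\cV)|\le C\|\Phi_h\|_\Omega\|\eta_0\cV\|_\Omega+C\sum_{i\in I}(H_i/R_i)^k\|\Phi_h\|_{2D_i}|\eta_i\cV|_{D_i}\le C\big(\tn V+\tn{V'}\big).
\]
Inserting both bounds in \eqref{repr} proves the estimate with the first entry of the minimum.

For the second entry, take $V_h'=\Pi_h\bar Z$ in \eqref{repr} and treat the terms with $\bar W-V_h$ as before. Let $\Psi\in X^0$ solve the Dirichlet problem with force $(\bm\phi_h^1+\bm\phi_h^2)/\alpha$, which is bounded in $\bm L^2(\Omega)$. By \eqref{form},
\[
\cB(\Phi_h,(0,V'))=B(\Psi-\Phi_h^2,V')\qquad\forall V'\in X^0.
\]
In particular, $\Phi_h^2$ is the Galerkin approximation of $\Psi$. Theorem \ref{dauge} and interpolation between the cases $i=0,1$ of (H1) give
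\[
|\Psi-\Phi_h^2|_\Omega\le Ch_{\max}^{1/2},\qquad|\bar Z-\Pi_h\bar Z|_\Omega\le Ch_{\max}^{1/2}\|\bm y_d\|_{\bm L^2(\Omega)}.
\]
The product of these two quantities bounds the remaining term in \eqref{repr}.
\end{proof}

It remains to estimate the weighted interpolation error. The gain of half an order comes from an inequality on thin strips, as in \cite{MW,HMW}.

\begin{lemma}\label{approx}
Let the family be $(\mu,\nu)$-graded with $\nu\ne\frac{2k+1}{4k}$, and let $s$ be given by \eqref{s}. For $b>0$, $V\in X$ and sufficiently small $h$,
\[
\tn{V-\Pi_hV}\le C[V]_b\begin{cases}h^{\min\{s,\,b/\mu\}}&\text{if }b\ne\mu s,\\ h^s|\ln h|^{1/2}&\text{if }b=\mu s.\end{cases}
\]
\end{lemma}
\begin{proof}
On the disc of center $x$ and radius $d(x)$, the functions $d$ and $r$, and hence $\fh$, are at most twice their values at $x$. Thus $H(x)\le2C_0\fh(x)$. Since $\fh=\hat d$ where $d\le\delta$, it follows that $\sigma\le C\fh/\hat d$. The Lipschitz bounds and $h_T\le C_0\fh\le C_0\hat d$ show that $\fh$ and $\hat d$ vary by at most a constant factor on each patch.

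The patches that meet $\{r<h^{1/\mu}\}$ lie in the sectors $\Omega_j(Ch^{1/\mu})$. On these we use $\sigma\le1$, the first inequality of (H1), and \eqref{sb1}. On the others we use (H1) with $i=k$. With $F=\nabla^k\cG V$, we get
\begin{equation}\label{split}
\tn{V-\Pi_hV}^2\le C[V]_b^2h^{2b/\mu}+C\int_{\{r\ge h^{1/\mu}\}}\big(\fh^2/\hat d\big)^{2k}|F|^2.
\end{equation}

Fix $l$ with $\tau=\tau_l\ge h^{1/\mu}/2$, and put $\varepsilon=h\tau^{-\mu}\le2$. On $A_l$ we have
\[
c\,\varepsilon^{1/\nu}\le\hat d/\tau\le C,\qquad\fh^2/\hat d\le C\tau\varepsilon^2(\hat d/\tau)^{1-2\nu}.
\]
In a fixed Lipschitz domain, the squared $L^2$ norm of a function on the boundary strip of width $t$ is at most $Ct$ times its squared $H^1$ norm. The sets $A_l$ with $l\ge1$ consist of scaled copies of finitely many such domains, and $A_0$ is fixed. So \eqref{sb2} gives
\[
\int_{A_l\cap\{d\le t\tau\}}|F|^2\le Ct\big(\|F\|^2_{L^2(A_l)}+\tau^2\|\nabla F\|^2_{L^2(A_l)}\big)\le Ct\,[V]_b^2\,\tau^{2b-2k}.
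\]
We divide $A_l$ into the sets $t/2<\hat d/\tau\le t$, where $t$ runs over the powers of two between $c\varepsilon^{1/\nu}$ and $C$. This yields
\[
\int_{A_l}\big(\fh^2/\hat d\big)^{2k}|F|^2\le C[V]_b^2\,\tau^{2b}\varepsilon^{4k}\sum_tt^{2k+1-4k\nu}.
\]
If $\nu<\frac{2k+1}{4k}$, the sum is bounded. If $\nu>\frac{2k+1}{4k}$, it is at most $C\varepsilon^{(2k+1)/\nu-4k}$. In both cases the right side is at most
\[
C[V]_b^2\,\tau^{2b}\varepsilon^{2s}=C[V]_b^2\,h^{2s}\tau^{2(b-\mu s)}.
\]
Summing over $\tau_l\ge h^{1/\mu}/2$ and inserting the result in \eqref{split} completes the proof.
\end{proof}

We can now prove the main theorems. By Lemma \ref{stab} the error is always at most $C\|\bm y_d\|_{\bm L^2(\Omega)}$, so we may assume that $h$ is small.

\begin{proof}[Proof of Theorem \ref{main1}]
(a) We use Lemma \ref{best} with $V_h=\Pi_h\bar W$ and the second entry of the minimum. Normalize $\|\bm y_d\|_{\bm L^2(\Omega)}=1$. If $\Omega$ is convex, Theorem \ref{reg} with $m=0$ and $b=1$ gives $\|\nabla\cG\bar W\|_{L^2(\Omega)}\le C$, and (H1) gives $\tn{\bar W-\Pi_h\bar W}\le Ch$.

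If $\Omega$ is not convex, take $m=0$ and $\zeta<b<\zeta_+$. Then \eqref{expW} gives $|\bar W|_{\Omega_j(\tau)}\le C\tau^\zeta$ and $\|\nabla\cG\bar W\|_{L^2(A_l)}\le C\tau_l^{\zeta-1}$. We apply (H1) with $i=0$ on the patches that meet $\{r<h\}$, and with $i=1$ on the others. Since $\zeta<1$,
\[
\tn{\bar W-\Pi_h\bar W}^2\le Ch^{2\zeta}+Ch^2\sum_{\tau_l\ge h/2}\tau_l^{2\zeta-2}\le Ch^{2\zeta}.
\]

(b) For nonconvex $\Omega$ this is contained in (a). For convex $\Omega$ we have $\zeta<\xi$, so Corollary \ref{regb} applies with $b=\min\{\zeta,k+3/4\}$. The family is $(1,1)$-graded, and $s=k+1/2$. Lemma \ref{approx} gives
\[
\tn{\bar W-\Pi_h\bar W}+\tn{\bar Z-\Pi_h\bar Z}\le C\mathcal R(h)\|\bm y_d\|_{\bm H^k(\Omega)},
\]
and Lemma \ref{best} completes the proof.

(c) The trace of $\bm v_h$ is a polynomial of degree at most $k$ on each boundary edge $E$. Restricting the Slobodeckij double integral to the sets $E\times E$, we get
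\begin{equation}\label{low}
\|\bar{\bm u}-\bm v_h\|^2_{\HG}\ge c\sum_E|E|^{-1}\dist_{\bm L^2(E)}(\bar{\bm u},\mathcal P_k^2)^2.
\end{equation}
If $\zeta\le k+1/2$, fix a corner with $\omega_j=\omega$, let $\bm N$ be the kernel of $c_j$, and use \eqref{expW} with $m=k$ and $b$ slightly larger than $\zeta$. If $\zeta>k+1/2$, then $k=1$ by Lemma \ref{order}, and we let $\bm N$ consist of the targets for which $\bar{\bm u}$ is affine on every side. In both cases $\bm N$ is a closed subspace, and it is proper by Lemma \ref{generic}.

Suppose first that $\zeta<k+1/2$. We keep in \eqref{low} only one edge at $x^j$. Since $P_j\in\mathbb P_k$, \eqref{edge} shows that the error is at least $c|c_j|h^\zeta-Ch^b\|\bm y_d\|_{\bm H^k(\Omega)}$. This proves the claim in this case.

In the remaining cases $k=1$ and $\zeta\ge3/2$. By Theorem \ref{reg}, $\bar{\bm u}$ is of class $H^2$ on compact parts of the open sides. Let $\varphi_E\in C_c^\infty(E)$ be scaled copies of one nonnegative function, with $\int_E\varphi_E=1$, and put $m_E\bm g=\int_E\bm g\varphi_E$. For affine $\bm p$ we have $m_E\bar{\bm u}''=\int_E(\bar{\bm u}-\bm p)\varphi_E''$, and $\|\varphi_E''\|_{L^2(E)}=C|E|^{-5/2}$. So \eqref{low} implies
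\begin{equation}\label{low2}
\|\bar{\bm u}-\bm v_h\|^2_{\HG}\ge ch^3\sum_E|E|\,|m_E\bar{\bm u}''|^2.
\end{equation}
The maps that send $\bm g$ to the piecewise constant function with values $m_E\bm g$ are uniformly bounded in $L^2$. They converge strongly to the identity, because they do so on continuous functions.

If $\zeta>3/2$ and $\bm y_d\notin\bm N$, then $\bar{\bm u}''$ is a nonzero $L^2$ function on some compact part of an open side. Hence the sum in \eqref{low2} has a positive lower limit.

If $\zeta=3/2$, then on a side near $x^j$
\[
\alpha\bar{\bm u}''=\tfrac34c_jr^{-1/2}\bm e+\bm w_j''.
\]
Since $W_j\in\mathcal K^1_b$, the scaled trace inequality bounds $\|\bm w_j''\|^2_{L^2(\tau_l,2\tau_l)}$ by $C\tau_l^{2b-3}$. As $b>3/2$, it follows that $\bm w_j''\in L^2$. The contribution of $r^{-1/2}$ to the sum in \eqref{low2} is a harmonic sum with at least $c/h$ terms. So the sum is at least $c\,c_j^2|\ln h|-C\|\bm y_d\|^2_{\bm H^1(\Omega)}$, which completes the proof.
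\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
We have $\mu s\le\nu s\le k+1/2$, so there is $b$ with $\mu s<b<\min\{\xi,\zeta,k+1\}$. Corollary \ref{regb} and Lemma \ref{approx} give
\[
\tn{\bar W-\Pi_h\bar W}+\tn{\bar Z-\Pi_h\bar Z}\le Ch^s\|\bm y_d\|_{\bm H^k(\Omega)},
\]
and the estimate follows from Lemma \ref{best}. For the parameters in the last statement, $s=2k$ and $\mu s\le1/2<\min\{\xi,\zeta\}$.
\end{proof}

\begin{remark}
On quasi-uniform meshes and for targets in $\bm H^k(\Omega)\setminus\bm N$, every Taylor--Hood element converges with the exact order $\zeta$, whatever its degree, because $\zeta<5/2$. In the same setting the error of the Mini element is $O(h^{3/2})$ if and only if $\zeta>3/2$. By \eqref{zeta}, this means
\[
\omega<2\arccos\frac{1+\sqrt{17}}8\approx100.4^\circ.
\]
The corresponding threshold for the Poisson equation is $120^\circ$ \cite{Win}.
\end{remark}

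\begin{remark}
With $\nu=1$ the mesh is graded only towards the corners, and Theorem \ref{main2} gives the order $k+1/2$ for small enough $\mu$. Theorem \ref{main2} is an upper bound only. We do not claim that its condition on $\mu$ is necessary, or that $2k$ is the best order over all meshes with $O(h^{-2})$ triangles.
\end{remark}

\section{Examples}\label{S5}

We evaluate the orders for the two domains in \cite[Section 6]{GMSZ}. The experimental orders below are quoted from that paper. They were measured against reference solutions on a few meshes, and we have not checked whether the targets used there lie outside $\bm N$.

\begin{example}
For the square, $\xi\approx2.740$ and $\zeta\approx1.633$, and \eqref{old} gives the orders below $1$. On quasi-uniform meshes and for $\bm y_d\in\bm H^k(\Omega)\setminus\bm N$, the exact order is $3/2$ for the Mini element and $\zeta$ for all Taylor--Hood elements. In the second example of \cite{GMSZ}, the Mini element shows orders between $1.50$ and $1.60$. In the first example, the last reported orders are $1.78$ for the Mini element, $1.76$ for $\mathcal P_2$--$\mathcal P_1$ and $1.72$ for $\mathcal P_3$--$\mathcal P_2$, so a higher degree brings no gain there.

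For $\bm y_d\in\bm H^k(\Omega)$, Theorem \ref{main2} gives the order $2$ for the Mini element with $\mu=\nu=0.7$, and the order $4$ for $\mathcal P_2$--$\mathcal P_1$ with $\mu=0.4$ and $\nu=0.6$.
\end{example}

\begin{example}
For the L-shaped domain, $\xi\approx0.544$ and $\zeta\approx0.622$. Estimate \eqref{old} gives the orders below $\xi$. Theorem \ref{main1} gives the order $\zeta$ for every $\bm y_d\in\bm L^2(\Omega)$, and this order is exact on quasi-uniform meshes for $\bm y_d\in\bm H^k(\Omega)\setminus\bm N$. The reported orders lie between $0.71$ and $0.85$. For $\bm y_d\in\bm H^1(\Omega)$, the Mini element reaches the order $2$ with $\mu=0.25$ and $\nu=0.7$.
\end{example}

\end{document}
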